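# Accurate Credible Bounds for Computer Models via Parallel Kernel Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian version of projected kernel calibration was proposed so that uncertainty statements need not rest on a normal approximation. We ask how accurate its credible bounds are, and which discrepancy kernels make them accurate. Consider a kernel of smoothness $m$ in dimension $d$, tuned optimally for prediction. The one-sided coverage error then has, in general, the exact order $n^{-(2m-d)/(4m+2d)}$, which exceeds $n^{-1/2}$. Its coefficient is the covariant derivative of the kernel in the normal bundle of the computer model. If this derivative vanishes, we call the kernel parallel. A suitably weighted Gaussian process prior then has error $n^{-1+3d/(4m+2d)}$ under the same tuning, and $n^{-1+d/(2m)}$ without rescaling, up to logarithms. We characterize the analytic computer models that have a parallel kernel. Every one-parameter model has one, while a sum of two exponentials has none.

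## 1. Introduction

A computer model usually contains parameters that must be inferred from physical data. Kennedy and O'Hagan [5] do this with a Gaussian process prior for the discrepancy between the model and reality. Tuo and Wu [12] take as the target the parameter value that minimizes the $L_2$ norm of the discrepancy. The minimizing discrepancy is orthogonal to the derivatives of the model, and Plumlee [8] and Tuo [11] build this constraint into the kernel.

The argument in [11] for the projected kernel is that it yields credible regions, whereas the asymptotic normal law may be too crude. This presumes that the credible regions are the more accurate of the two. The presumption does not seem to have been examined. Existing theory for calibration, including the Bernstein–von Mises theorem of Xie and Xu [16] for a related posterior, is of first order.

In parametric models, a one-sided normal approximation typically has coverage error of order $n^{-1/2}$, and a matching prior reduces this to $n^{-1}$ [14, 7, 9]. For semiparametric models, the closest results we know are those of Cheng and Kosorok [1] and of Yang, Cheng and Dunson [17]. Up to logarithms, their remainders have order $n^{-1/2}+\sqrt n\rho_n^2$, where $\rho_n$ is the rate for the nuisance function. Such bounds cannot show an improvement over the normal approximation.

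In this work we find that the answer depends on how the kernel varies with the calibration parameter, which the orthogonality constraint leaves unspecified. For the projected kernel, the order $\sqrt n\rho_n^2$ is attained. The offending term disappears exactly when the kernel is carried from one parameter value to another by parallel transport. The error can then be reduced to $\sqrt n\rho_n^3$, and in some cases to $\rho_n^2$. With several parameters, transport depends on the path, and this can rule out every kernel of the type considered.

Section 2 gives the setting. Section 3 introduces parallel kernels and determines when they exist. Section 4 contains the coverage theorems, and Section 5 discusses their scope. The proofs are in Section 6.

## 2. Background

### 2.1. The Calibration Problem

Let $\Omega\subset\mathbb R^d$ be convex and compact, with volume one. We observe
$$y_i^p=\zeta(x_i)+e_i,\qquad i=1,\dots,n,$$
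where the $x_i$ are uniform on $\Omega$, the $e_i$ are $N(0,1)$, and all are independent. Any known error variance reduces to this case by scaling. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$.

Let $K$ be a continuous positive definite kernel with native space $(H,\|\cdot\|_K)$. We assume that $H$ embeds continuously into the Sobolev space $H^m(\Omega)$, with $m>d/2$. A star on an operator denotes its adjoint in $H$.

The parameter space $\Theta\subset\mathbb R^q$ is convex and compact, with nonempty interior. The computer model $\theta\mapsto y_\theta=y^s(\cdot,\theta)$ is a smooth ($C^\infty$) map from a neighborhood of $\Theta$ into $H$, and it is injective on $\Theta$. Put
$$g_j=\partial_jy_\theta,\qquad \mathcal G_\theta=\operatorname{span}\{g_1,\dots,g_q\},\qquad D=(\langle g_j,g_k\rangle)_{jk},$$
and assume that $D$ is invertible on $\Theta$. Let $P=P_\theta$ be the $L_2$ projector onto $\mathcal G_\theta$. Let $P^\perp=I-P$ and $H_\theta=P_\theta^\perp H$. For $\delta\perp\mathcal G_\theta$ define
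$$V(\theta,\delta)=D-(\langle\delta,\partial_j\partial_ky_\theta\rangle)_{jk},\qquad J(\theta,\delta)=\frac{\det V}{\sqrt{\det D}},\qquad \Gamma(\theta,\delta)=V^{-1}DV^{-1}.$$
The function $J$ is the Jacobian of $(\theta,\delta)\mapsto y_\theta+\delta$, familiar from Weyl's tube formula [15].

We call $\zeta\in H$ *regular* if $\|\zeta-y_\theta\|$ has a unique minimizer $\theta^*$, this point is interior, and $V(\theta^*,\delta^*)$ is positive definite, where $\delta^*=\zeta-y_{\theta^*}$. The efficient covariance of [12] is then $\Gamma(\theta^*,\delta^*)/n$.

### 2.2. Review on Projected Kernel Calibration

The projected kernel $K_\theta=K_{\mathcal G_\theta}$ is the covariance of $P_\theta^\perp Z$ for $Z\sim GP(0,K)$. The estimator of [11] minimizes
$$\frac1n\sum_{i=1}^n\{y_i^p-y_\theta(x_i)-\delta(x_i)\}^2+\lambda_n\|\delta\|^2_{K_\theta}.$$
It predicts at the optimal rate when
$$\lambda_n\asymp n^{-2m/(2m+d)}.\tag{2.1}$$

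The Bayesian version in [11] is written through representer coefficients and without normalizing factors. Like Wang [13], we use its Gaussian process form, $\delta\mid\theta\sim GP(0,K_\theta/(n\lambda_n))$. The kernel of [8] is obtained by conditioning on $P_\theta Z=0$, and our results cover it too. Wang shows that other extrema of the $L_2$ loss create spurious modes. The effect studied here is present even when there are none.

### 2.3. Goal of This Work

Fix a nonzero $c\in\mathbb R^q$ and $\alpha\in(0,1)$. Let $\psi_\alpha$ be the posterior $\alpha$-quantile of $c^T\theta$, and let
$$p_n=\mathbf P(c^T\theta^*\le\psi_\alpha).$$
The bound is *second-order accurate* if $p_n=\alpha+o(n^{-1/2})$. We want to know which kernels allow this, and which computer models have such kernels.

## 3. Parallel Kernels and Their Properties

### 3.1. Admissible Families

**Definition 3.1.** A family $K_\theta(x,x')=\langle K(\cdot,x),\Lambda_\theta K(\cdot,x')\rangle_K$ is *admissible* if each $\Lambda_\theta$ is a nonnegative self-adjoint operator on $H$ with range $H_\theta$, and $\theta\mapsto\Lambda_\theta-I$ is a smooth map into the trace class.

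The native space of $K_\theta$ is then $H_\theta$, with $\|\Lambda_\theta f\|^2_{K_\theta}=\langle f,\Lambda_\theta f\rangle_K$. The projected kernel has $\Lambda=P^\perp P^{\perp*}$. For the kernel of [8], $\Lambda$ is the $H$-orthogonal projector onto $H_\theta$. Every smooth finite-rank modification of $K$ with native space $H_\theta$ is admissible.

### 3.2. Parallel Kernels

The spaces $H_\theta$ form the normal bundle of the model. Along a path $\theta(s)$, the *parallel transport* of $\delta\in H_{\theta(0)}$ solves $\dot\delta=-\dot P\delta$. It stays in $H_{\theta(s)}$ and its velocity lies in $\mathcal G_{\theta(s)}$, so transport preserves $L_2$ inner products.

**Definition 3.2.** For an admissible family, put
$$a_\theta(f,h)=\langle P_\theta^\perp f,P_\theta^\perp h\rangle_{K_\theta}\quad(f,h\in H),\qquad b_j(\theta,\delta)=(\partial_ja_\theta)(\delta,\delta)\quad(\delta\in H_\theta).$$
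The family is *parallel* if $b\equiv0$.

Since $a_\theta$ annihilates $\mathcal G_\theta$, a transported function satisfies $\frac{d}{ds}\|\delta\|^2_{K_\theta}=b^T\dot\theta$. Thus a family is parallel exactly when transport also preserves native norms. The derivative $b$ appears in the proofs of [11], where it is bounded and discarded as a remainder.

For the projected kernel, $a_\theta(f,f)=\min_\gamma\|f-\gamma^Tg\|_K^2$. If $\gamma$ is the minimizer for $f=\delta$, then
$$b_j(\theta,\delta)=-2\sum_k\gamma_k\langle\delta-\gamma^Tg,\partial_j\partial_ky_\theta\rangle_K.\tag{3.1}$$
For $q=1$ this is a product of two linear functionals of $\delta$. It vanishes on $H_\theta$ only if $y_\theta''\in\mathcal G_\theta$ or $y_\theta'$ is an eigenfunction of the integral operator of $K$. So the projected kernel of a curved model is, as a rule, not parallel.

### 3.3. Existence

Fix $\theta_0\in\Theta$. We say that the model has *holonomy of finite rank* if there is a finite-dimensional $E\subset H_{\theta_0}$ such that transport around every loop at $\theta_0$ is the identity on $H_{\theta_0}\cap E^\perp$. Orthogonal complements are taken in $L_2$.

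**Theorem 3.3.** *If the holonomy has finite rank, then a parallel admissible family exists. If $\theta\mapsto y_\theta\in H$ is real analytic, the converse holds.*

For $q=1$, one can start from the projected kernel at $\theta_0$ and solve
$$\partial_\theta K_\theta(x,x')=-\frac{y_\theta'(x)\langle K_\theta(\cdot,x'),y_\theta''\rangle+y_\theta'(x')\langle K_\theta(\cdot,x),y_\theta''\rangle}{\|y_\theta'\|^2}.\tag{3.2}$$

For $q\ge2$, the condition can often be checked from second derivatives. For $\eta\in H_\theta$, define the symmetric *shape operator* $W_\eta$ on $\mathcal G_\theta$ by $\langle W_\eta g_j,g_k\rangle=\langle\eta,\partial_j\partial_ky_\theta\rangle$. Call the model *irreducible at* $\theta$ if the only symmetric operators commuting with every $W_\eta$ are scalars. This holds, for instance, if the first and the distinct second derivatives of $y_\theta$ are linearly independent.

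**Corollary 3.4.**

1. *A parallel family exists if $q=1$, if the shape operators commute at every $\theta$, or if the functions $y_\theta$ span a finite-dimensional space.*
2. *Let $q\ge2$, and let the model be analytic and irreducible at one point. Then a parallel family exists only if the $y_\theta$ span a finite-dimensional space.*

For $q=2$, noncommuting shape operators imply irreducibility, so the corollary settles all analytic models. For $y^s=\theta_1e^{-\theta_2x}$ the shape operators are proportional, and a parallel family exists. For $y^s=e^{-\theta_1x}+e^{-\theta_2x}$ with $\theta_1<\theta_2$, they are the matrices $D^{-1}\operatorname{diag}(s_1,s_2)$. These do not all commute because $D_{12}>0$. Hence this model has no parallel family.

## 4. Parallel Kernel Calibration

### 4.1. Methodology

Given an admissible family, we consider priors
$$\Pi(d\theta,d\delta)\propto w(\theta,\delta)\,d\theta\;GP\{0,K_\theta/(n\lambda_n)\}(d\delta).\tag{4.1}$$
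The measurable *weight* $w$ does not depend on $n$ and satisfies $0\le w\le C(1+\|\delta\|)^C$. It is *compatible* with a regular $\zeta$ if the function $(\theta,f)\mapsto w(\theta,P_\theta^\perp f)$ on $\Theta\times L_2$

- is positive and $C^2$ near $(\theta^*,\delta^*)$, and
- vanishes near $(\theta,\zeta-y_\theta)$ for each $\theta\ne\theta^*$ with $\zeta-y_\theta\perp\mathcal G_\theta$.

A smooth positive prior density $w=\pi(\theta)$ is compatible when $\theta^*$ is the only stationary point of the $L_2$ loss.

Throughout, we assume
$$C^{-1}n^{-1}\le\lambda_n\le Cn^{-2m/(2m+d)}.$$
The lower end includes priors that do not depend on $n$, and the upper end is (2.1). Define
$$\rho_n^2=n^{-1}\lambda_n^{-d/(2m)},\qquad r_n=\rho_n^2\sqrt{n\lambda_n}=n^{-1/2}\lambda_n^{(m-d)/(2m)}.$$
The symbol $\tilde O$ hides powers of $\log n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(\alpha)$.

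### 4.2. Asymptotic Theory

In this subsection $\zeta$ is regular and $w$ is compatible with it.

**Theorem 4.1.** *Assume either (2.1), or that $m>d$ and $n\lambda_n\ge n^\gamma$ for some $\gamma>0$. For every admissible family,*
$$p_n=\alpha-\phi(z_\alpha)\frac{c^T\Gamma b}{2\sqrt{c^T\Gamma c}}\,\sqrt n\lambda_n+o(\sqrt n\lambda_n),$$
*where $\Gamma$ and $b$ are evaluated at $(\theta^*,\delta^*)$.*

The leading term is of larger order than $n^{-1/2}$ and does not involve $w$. In particular, no choice of prior density for $\theta$ removes it.

For $f$ near $\zeta$ in $L_2$, let $\vartheta(f)$ be the minimizer of $\|f-y_\theta\|$. It is smooth by the implicit function theorem. Let $v(f)$ be the $L_2$ gradient of $c^T\vartheta(f)$, scaled to unit length. Its derivative has finite rank, and we denote the trace by $\operatorname{div}v$. We regard $w$ and $J$ as functions of $f$ through $(\theta,\delta)=(\vartheta(f),f-y_{\vartheta(f)})$.

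**Theorem 4.2.** *For a parallel family,*
$$p_n=\alpha+\frac{\phi(z_\alpha)}{\sqrt n}\Big\{\operatorname{div}v+\partial_v\log\frac wJ\Big\}(\zeta)+\tilde O(r_n).$$
*If $\delta^*=\int K_{\theta^*}(\cdot,x)h(x)\,dx$ for some $h\in L_2$, the remainder is $\tilde O(\rho_n^2)$.*

The expression in braces is the analogue of the matching condition of Peers [7] and Stein [9]. A parallel Gaussian measure contributes nothing to it, and so plays the role that Lebesgue measure has in a normal means problem.

### 4.3. Matching Priors

Let $\mathbb I(\theta,\delta)$ be the indicator that $\|\delta\|\le\|y_\theta+\delta-y_{\theta'}\|$ for all $\theta'\in\Theta$.

**Theorem 4.3.** *Let the family be parallel.*

1. *If $q=1$, the weight*
$$w(\theta,\delta)=\frac{(\|y_\theta'\|^2-\langle\delta,y_\theta''\rangle)_+}{\|y_\theta'\|}\,\mathbb I(\theta,\delta)\tag{4.2}$$
*is compatible with every regular $\zeta$ and gives $p_n=\alpha+\tilde O(r_n)$.*
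2. *For general $q$, choose $r_0>0$ such that $V(\theta,\delta)$ is positive definite whenever $\theta\in\Theta$ and $\|\delta\|\le r_0$. For each $c$ there is one weight for which the same conclusions hold for all regular $\zeta$ with $\|\delta^*\|<r_0$.*

At $\delta=0$, the weight (4.2) is the Jeffreys density. Combining the theorems answers the question of Section 2.3.

**Corollary 4.4.** *Let $m>d$ and assume (2.1). For an admissible family, the following are equivalent.*

1. *The family is parallel.*
2. *For each $c$, some weight is compatible with all regular $\zeta$ having sufficiently small $\|\delta^*\|$, and gives second-order accurate bounds for them.*
3. *Statement 2 holds with the weaker requirement $p_n=\alpha+o(\sqrt n\lambda_n)$.*

*An analytic model has such a family if and only if its holonomy has finite rank.*

The table gives the orders of $p_n-\alpha$. The first row is exact when $c^T\Gamma b\ne0$. The other two are upper bounds up to logarithms. The last column is the Matérn $5/2$ kernel on an interval.

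| Prior | Coverage error | $m=3,\ d=1$ |
|---|---|---|
| Projected kernel, tuning (2.1) | $n^{-(2m-d)/(4m+2d)}$ | $n^{-5/14}$ |
| Theorem 4.3, tuning (2.1) | $n^{-1+3d/(4m+2d)}$ | $n^{-11/14}$ |
| Theorem 4.3, $\lambda_n\asymp1/n$ | $n^{-1+d/(2m)}$ | $n^{-5/6}$ |

**Remark 4.5.** The exponent in the last row cannot be improved in general; see Section 6.5. For the Gaussian kernel every $m$ is allowed, so the error is at most $n^{-1+o(1)}$. This is essentially the parametric rate.

## 5. Discussion

Orthogonality determines the space on which the discrepancy prior lives, and this suffices for first-order efficiency. Second-order accuracy also requires the priors on neighboring spaces to agree under transport. The contrast between one and several parameters resembles the integrability obstruction to parameter orthogonality of Cox and Reid [2]. Here the obstruction comes from compactness: the eigenspaces of a kernel are finite-dimensional, and holonomy must preserve them. The transported prior is also related to the dependent priors of [17], which translate the nuisance prior with $\theta$. Ours rotates it.

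The results are asymptotic and pointwise in $\zeta$. They assume normal errors of known variance, a uniform random design and fixed hyperparameters. We have not shown that $m>d$ is necessary for second-order accuracy. The impossibility statement concerns the priors (4.1) under the tunings of Theorem 4.1, and does not exclude other priors.

## 6. Technical Proofs

### 6.1. Proofs of Theorem 3.3 and Corollary 3.4

Let $U_\theta$ solve Kato's equation $\dot U=(\dot PP-P\dot P)U$, $U(0)=I$, along the segment from $\theta_0$ to $\theta$ [4, Section II.4]. It is invertible on $H$ and satisfies $U_\theta P_{\theta_0}=P_\theta U_\theta$. On $H_{\theta_0}$ it is parallel transport. The generator has finite rank, so $U_\theta-I$ is smooth in the trace class. It is analytic in $\theta$ if the model is.

For $\eta\in H_\theta$ we have $(\partial_kP)\eta=W_\eta g_k$. The connection $\nabla_j=P^\perp\partial_j$ has curvature $\mathcal R_{jk}=[\partial_jP,\partial_kP]$ on $H_\theta$. This operator has rank at most $2q$ and satisfies the Ricci equation
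$$\langle\mathcal R_{jk}\eta,\eta'\rangle=\langle[W_\eta,W_{\eta'}]g_j,g_k\rangle.\tag{6.1}$$
Because $\Theta$ is convex, transport in an invariant subbundle is independent of the path exactly when the curvature vanishes on that subbundle.

*Sufficiency.* Let $\{f_i\}$ be an $L_2$-orthonormal basis of $E$, and set
$$K_{\theta_0}=K_{\mathcal G_{\theta_0}\oplus E}+\sum_if_i\otimes f_i.$$
In its native inner product, $E$ and $H_{\theta_0}\cap E^\perp$ are orthogonal, and $E$ carries the $L_2$ inner product. Every loop therefore acts isometrically. Put $\Lambda_\theta=U_\theta\Lambda_{\theta_0}U_\theta^*$. This family is admissible, and each $U_\theta$ is an isometry of native spaces. Any path can be closed up by two segments to $\theta_0$, so every transport is an isometry. For $q=1$, take $E=\{0\}$ and differentiate to obtain (3.2).

*Necessity.* Suppose the family is parallel. Define $C_\theta$ on $H_\theta$ by $\langle C_\theta f,h\rangle_{K_\theta}=\langle f,h\rangle$. It is compact, positive and injective. Transport preserves both inner products, so it intertwines the operators $C_\theta$. Their eigenspaces thus form finite-dimensional, transport-invariant subbundles $E_1,E_2,\dots$. These are orthogonal in both inner products, and their span is dense.

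The curvature preserves each $E_i$ and has bounded rank. Hence the number of indices $i$ for which it is nonzero on $E_i$ is bounded in $\theta$. Choose an interior point at which this number is largest. By continuity, the set of such indices is constant near that point. Let $E$ be the sum of the corresponding eigenspaces at $\theta_0$.

For $\eta\in H_{\theta_0}\cap E^\perp$, the analytic function $\theta\mapsto\mathcal R_{jk}U_\theta\eta$ vanishes on an open set, hence everywhere. So every loop fixes $\eta$. This proves Theorem 3.3.

*Corollary 3.4, part 1.* If the shape operators commute, as they do when $q=1$, then (6.1) allows $E=\{0\}$. If the $y_\theta$ span a finite-dimensional space $\mathcal Y$, then transport fixes $H\cap\mathcal Y^\perp$, and we take $E=\mathcal Y\cap H_{\theta_0}$.

*Part 2.* We use the classical reduction of codimension by the Codazzi equation; see [3]. Let $E$ be given by Theorem 3.3. It is invariant under loops, so $E_\theta=U_\theta E$ is an invariant subbundle. Put $\mathcal F=\mathcal G_\theta\oplus E_\theta$.

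By (6.1), if $\eta\in H\cap\mathcal F^\perp$, then $W_\eta$ commutes with all shape operators. Irreducibility is an open condition, so all these $W_\eta$ are scalar for $\theta$ in an open set. On that set,
$$\partial_jg_k-D_{jk}h\in\mathcal F,\tag{6.2}$$
where $h$ is the component of $q^{-1}\sum_{j,k}(D^{-1})_{jk}\partial_jg_k$ orthogonal to $\mathcal F$.

Shrink the set so that $h$ is either identically zero or nowhere zero, and let $\mathcal F^+=\mathcal F+\operatorname{span}\{h\}$. Derivatives of sections of $E_\theta$ lie in $\mathcal F$. By (6.2), derivatives of sections of $\mathcal F$ lie in $\mathcal F^+$. Differentiating (6.2) and using the symmetry of mixed partials gives
$$D_{jk}\partial_lh-D_{lk}\partial_jh\in\mathcal F^+.$$
Multiplying by $(D^{-1})_{jk}$ and summing yields $(q-1)\partial_lh\in\mathcal F^+$.

Thus $\mathcal F^+$ is closed under differentiation, so it is locally a constant subspace. By analyticity, this finite-dimensional subspace contains all $g_j$ throughout $\Theta$. ∎

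### 6.2. Some Lemmas

Let $u=u_\theta=D^{-1/2}g$, an orthonormal basis of $\mathcal G_\theta$. Estimates are uniform in $\theta$, and constants may depend on $\zeta$.

**Lemma 6.1.** *For an admissible family:*

1. *$a_\theta(f,f)\asymp\|P^\perp f\|_K^2$, and $a_\theta(f,h)=\langle f,B_\theta h\rangle_K$ with $B_\theta-I$ smooth in the trace class.*
2. *With $\nabla_j\Lambda=P^\perp(\partial_j\Lambda)P^{\perp*}$, we have $\partial_j\Lambda=\nabla_j\Lambda-(\partial_jP)\Lambda-\Lambda(\partial_jP)^*$. For a parallel family, $\nabla_j\Lambda=0$.*
3. *$(\partial_ja)(f,f)=b_j(\theta,P^\perp f)-2\sum_k\langle f,u_k\rangle\,a(\partial_ju_k,f)$.*

*Proof.* The operator $T=\Lambda+PP^*$ is injective and differs from $I$ by a compact operator, so it is invertible. The two terms of $I=\Lambda T^{-1}+PP^*T^{-1}$ have ranges in $H_\theta$ and $\mathcal G_\theta$. Hence $\Lambda T^{-1}=P^\perp$. It follows that $B=T^{-1}\Lambda T^{-1}$ and $\Lambda B=P^\perp$, which give part 1.

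Differentiating $P\Lambda=0$ gives the decomposition in part 2. Differentiating $B=B\Lambda B$ and evaluating the quadratic form at $\Lambda f$ gives $b_j(\theta,\Lambda f)=-\langle f,(\nabla_j\Lambda)f\rangle_K$. This completes part 2. Part 3 follows by differentiating $a(u_k,\cdot)=0$. ∎

Write $\lambda=\lambda_n$ and $\epsilon=\rho_n\log n$. Then $n^{-1/2}=O(\sqrt\lambda)$, $\sqrt\lambda=O(\epsilon)$, and $\epsilon\to0$ polynomially. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Put
$$\langle f,h\rangle_n=\frac1n\sum_if(x_i)h(x_i),\qquad \|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_K^2,\qquad Q_\theta=\langle\cdot,\cdot\rangle_n+\lambda a_\theta.$$

**Lemma 6.2.** *W.o.p., for all $f,h\in H$,*
$$|\langle f,h\rangle_n-\langle f,h\rangle|\le\epsilon\|f\|_\lambda\|h\|_\lambda,\tag{6.3}$$
*and $|\langle e,f\rangle_n|\le\epsilon\|f\|_\lambda$. On the event (6.3), $Q_\theta(f,f)\asymp\|f\|_\lambda^2$.*

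*Proof.* Let $k_x$ be the reproducing kernel of $(H,\|\cdot\|_\lambda)$. The interpolation inequality $\|f\|_\infty\le C\|f\|^{1-d/(2m)}\|f\|_{H^m}^{d/(2m)}$ gives $\|k_x\|_\lambda^2\le Cn\rho_n^2$.

We use the dimension-free operator Bernstein inequality [6], [10, Chapter 7], in the following form. Let $k_i$ be i.i.d. in a separable Hilbert space, with $\|k_i\|^2\le M_0$ and $\frac12\le\|\mathbf Ek_1\otimes k_1\|\le1$. Then, for $0<s\le1$,
$$\mathbf P\Big(\Big\|\frac1n\sum_ik_i\otimes k_i-\mathbf Ek_1\otimes k_1\Big\|>s\Big)\le CM_0e^{-ns^2/(CM_0)}.$$
Taking $s=\epsilon$ proves (6.3).

Given the design, $n^{-1}\sum_ie_ik_{x_i}$ is Gaussian with expected squared norm $O(\rho_n^2)$. This proves the noise bound. The last claim follows from Lemma 6.1(1) and $\|Pf\|_K\le C\|f\|$. ∎

We now remove the orthogonality constraint from the penalized fit. Let $\hat f_\theta$ attain
$$R(\theta)=n\min_{f\in H}\{\|y^p-y_\theta-f\|_n^2+\lambda a_\theta(f,f)\},$$
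and put $\Delta_\theta=y_\theta+\hat f_\theta-\zeta$. Define
$$s(\theta,f)=\langle f-y_\theta,u_\theta\rangle\in\mathbb R^q,\qquad L(\theta,f)=-\partial_\theta s(\theta,f),\qquad S(\theta)=s(\theta,\zeta+\Delta_\theta).$$
When $f=y_\theta+\delta$ with $\delta\perp\mathcal G_\theta$, we have $L=D^{-1/2}V$, $\det L=J$ and $L^{-1}L^{-T}=\Gamma$.

Let $\chi_k$ solve $Q_\theta(\chi_k,\cdot)=\langle u_k,\cdot\rangle$, and put
$$\Sigma=(Q_\theta(\chi_j,\chi_k))_{jk},\qquad t(\theta)=-\sqrt n\,\Sigma^{-1/2}S.$$
Restoring the constraint $\langle f,u\rangle=0$ changes the minimizer to $\tilde\delta_\theta=\hat f_\theta-\chi^T\Sigma^{-1}S$ and the minimum to $R+|t|^2$. The marginal posterior density of $\theta$ is therefore proportional to
$$\bar w(\theta)\exp\{M(\theta)-|t(\theta)|^2/2\},\qquad M=\tfrac12(\log\det\mathbf A-R).\tag{6.4}$$
Here $\mathbf A=(I+\mathbf K_\theta/(n\lambda))^{-1}$, where $\mathbf K_\theta$ is the kernel matrix. The factor $\bar w(\theta)$ is the mean of $w(\theta,\delta)$ under the Gaussian law with mean $\tilde\delta_\theta$ and Cameron–Martin space $(H_\theta,nQ_\theta)$.

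**Lemma 6.3.** *On the event of Lemma 6.2:*

1. *The $\|\cdot\|_\lambda$ norms of $\Delta$, $\partial_j\Delta$ and $\chi-u$ are $O(\epsilon)$. The $\|\cdot\|_K$ norms of $\hat f$, $\partial_j\hat f$ and $\chi$ are $O(\epsilon/\sqrt\lambda)$.*
2. *$\Sigma=I+O(\epsilon)$, $\partial_j\Sigma=O(\epsilon)$, and $\partial S=-L(\theta,\zeta+\Delta_\theta)+O(\epsilon^2)$.*
3. *$\|\tilde\delta-P^\perp\hat f\|=O(\epsilon|S|)$.*
4. *$\partial_jM=-\frac12n\lambda(\partial_ja)(\hat f,\hat f)+O(1)=O(n\epsilon^2)$. For a parallel family, $\partial_jM=O(\epsilon+n\epsilon^2|S|)$.*

*Proof.* The normal equations, their derivatives and the definition of $\chi$ give
$$\begin{aligned}Q(\Delta,h)&=\langle e,h\rangle_n-\lambda a(\zeta-y_\theta,h),\\ Q(\partial_j\Delta,h)&=-\lambda(\partial_ja)(\hat f,h),\\ Q(\chi_k-u_k,h)&=\langle u_k,h\rangle-\langle u_k,h\rangle_n.\end{aligned}\tag{6.5}$$
Applying Lemma 6.2 to each line in turn proves part 1.

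For part 2, the first claim follows from $\Sigma=\langle\chi,u^T\rangle$. Next,
$$\partial_j\Sigma=\langle\partial_ju,\chi^T\rangle+\langle\chi,\partial_ju^T\rangle-\lambda(\partial_ja)(\chi,\chi^T)=\partial_j\langle u,u^T\rangle+O(\epsilon),$$
and $\langle u,u^T\rangle=I$. The last claim follows from $\langle\partial_j\Delta,u\rangle=-\lambda(\partial_ja)(\hat f,\chi)=O(\epsilon^2)$.

Part 3 holds because $\tilde\delta=P^\perp\tilde\delta$ and $\|P^\perp\chi\|=O(\epsilon)$.

For part 4, the envelope theorem, with $y_\theta+f$ held fixed, gives $\partial_jR=n\lambda(\partial_ja)(\hat f,\hat f)$. For a parallel family this is $O(n\epsilon^2|S|)$, by Lemma 6.1(3). It remains to bound
$$\partial_j\log\det\mathbf A=-(n\lambda)^{-1}\operatorname{tr}(\mathbf A\,\partial_j\mathbf K_\theta),$$
which we split according to Lemma 6.1(2).

For $f\in H_\theta$, the vector $\mathbf f$ of values at the design satisfies $\mathbf f^T\mathbf A\mathbf f\le n\lambda\|f\|^2_{K_\theta}$. By the spectral theorem, the contribution of $\nabla_j\Lambda$ is therefore at most a constant times its trace norm.

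The remaining terms are kernels $u_k\otimes\int K_\theta(\cdot,x)\partial_ju_k(x)\,dx$ and their transposes. Up to sign, each contributes $\langle\partial_ju_k,\hat u_k\rangle$, where $\hat u_k\in H_\theta$ is the kernel ridge fit to $u_k$. For $h\in H_\theta$,
$$Q(\hat u_k,h)=\langle u_k,h\rangle_n=O(\epsilon)\|h\|_\lambda.$$
So these terms are $O(\epsilon)$. ∎

**Lemma 6.4.** *Let $\Theta'$ be a sufficiently small fixed ball centered at $\theta^*$. W.o.p., the posterior mass outside $\Theta'$ is at most $e^{-n/C}$, and on $\Theta'$ we have $\bar w(\theta)=w(\theta,\tilde\delta_\theta)+O(\rho_n^2)$.*

*Proof.* Under the Gaussian law that defines $\bar w$, the variance of $\delta(x)$ is $O(\rho_n^2)$, and that of $\langle\delta,h\rangle$ is $O(\|h\|^2/n)$. Thus $\mathbf E\|\delta-\tilde\delta\|^2=O(\rho_n^2)$. By Gaussian concentration, $\|\delta-\tilde\delta\|$ exceeds any fixed positive constant with exponentially small probability. Moreover, $\tilde\delta_\theta=P^\perp(\zeta-y_\theta)+O(\epsilon)$ in $L_2$.

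A second-order Taylor expansion now gives the formula for $\bar w$. Compatibility and the Cauchy–Schwarz inequality give $\bar w\le e^{-n/C}$ near the compact set of other zeros of $s(\cdot,\zeta)$. Away from those zeros and from $\Theta'$, we have $|t|^2\ge n/C$ and $\bar w\le C$.

Finally, $M$ oscillates by $o(n)$ over $\Theta$. Within distance $1/n$ of $\theta^*$, we have $|t|^2=o(n)$ and $\bar w\ge1/C$. Inserting these bounds in (6.4) proves the claim. ∎

From now on, $\Delta_*$, $\Sigma_*$ and $t_*$ denote values at $\theta^*$. We also put $\hat\zeta=\zeta+\Delta_*$ and $L_*=L(\theta^*,\zeta)$. The next lemma shows that the leading effect of the random design has mean zero.

**Lemma 6.5.** *Condition on a design satisfying (6.3). For $h$ in a fixed finite subset of $H$, the variables $\sqrt n\langle\Delta_*,h\rangle$ are jointly Gaussian. Their means are $O(\epsilon\sqrt{n\lambda})=o(1)$ and their covariances are $\langle h,h'\rangle+O(\epsilon)$. The vector $t_*$ has covariance $I+O(\epsilon^2)$ and mean*
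$$-\xi_n+O(\epsilon|\xi_n|)+\tilde O(r_n),$$
*where $\xi_n$ is a function of the design with $\mathbf E\xi_n=0$ and $\mathbf E|\xi_n|^2=O(\lambda)$. Under the extra condition in Theorem 4.2, $r_n$ can be replaced by $\rho_n^2$.*

*Proof.* Work at $\theta^*$. Let $\chi_h$ solve $Q(\chi_h,\cdot)=\langle h,\cdot\rangle$. As in (6.5), with the additional term $-\lambda a(h,\cdot)$, we get $\|\chi_h-h\|_\lambda=O(\epsilon)$. The first claims follow from
$$\langle\Delta_*,h\rangle=\langle e,\chi_h\rangle_n-\lambda a(\delta^*,\chi_h).$$
The covariance of $\sqrt nS(\theta^*)$ is $\langle\chi,\chi^T\rangle_n=\Sigma_*-\lambda a(\chi,\chi^T)=\Sigma_*+O(\epsilon^2)$.

Give $H$ the inner product $Q^0=\langle\cdot,\cdot\rangle+\lambda a$, and write $Q=Q^0(\cdot,(I+\mathcal E)\cdot)$. Then $\|\mathcal E\|=O(\epsilon)$. Since $Q^0(u,\cdot)=\langle u,\cdot\rangle$,
$$\chi=(I+\mathcal E)^{-1}u=u-\mathcal Eu+O(\epsilon^2).\tag{6.6}$$

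Let the nonrandom function $h_0$ solve $Q^0(h_0,\cdot)=\lambda a(\delta^*,\cdot)$. Then $\langle h_0,u\rangle=0$ and $\|h_0\|_\lambda=O(\sqrt\lambda)$. By (6.6), the conditional mean of $\sqrt nS(\theta^*)$ is
$$-\sqrt nQ^0(h_0,\chi)=\sqrt n\langle h_0,u\rangle_n+O(\sqrt n\,\epsilon^2\|h_0\|_\lambda).$$
Take $\xi_n=\sqrt n\langle h_0,u\rangle_n$. It has the stated moments because $u$ is bounded. Under the extra condition, $|a(\delta^*,f)|\le C\|f\|$, so $\|h_0\|_\lambda=O(\lambda)=o(n^{-1/2})$. ∎

**Lemma 6.6.** *Let $Z$ be a Gaussian vector of fixed dimension, with bounded covariance and mean $\tilde O(1)$. Let $Z_0\sim N(0,1)$ be an affine function of $Z$, and let $p$ be a quadratic polynomial with bounded coefficients. For $x=\tilde O(1)$,*
$$\mathbf P\{Z_0+n^{-1/2}p(Z)\le x\}=\Phi\{x-n^{-1/2}\mathbf E(p(Z)\mid Z_0=x)\}+\tilde O(n^{-1}).$$

*Proof.* Write $Z=\beta Z_0+Z'$, with $Z'$ independent of $Z_0$. W.o.p.,
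$$Z_0-x+n^{-1/2}p(Z)=(Z_0-x)\{1+\tilde O(n^{-1/2})\}+n^{-1/2}p(\beta x+Z').$$
The event is thus $Z_0\le x-n^{-1/2}p(\beta x+Z')+\tilde O(n^{-1})$. Condition on $Z'$ and expand $\Phi$. ∎

### 6.3. Proofs of Theorems 4.1 and 4.2

*Step 1: the posterior density of $t$.* By Lemma 6.3, on $\Theta'$,
$$n^{-1/2}\partial t(\theta)=\Sigma_*^{-1/2}L(\theta,\hat\zeta)+O(\epsilon^2+\epsilon|\theta-\theta^*|).\tag{6.7}$$
This matrix is uniformly close to $L_*$, and $n^{-1/2}t_*=O(\epsilon)$. Hence $t$ is a diffeomorphism of $\Theta'$ onto a set containing $\{|t|\le\sqrt n/C\}$. Its zero $\hat\theta$ is within $O(\epsilon)$ of $\theta^*$, and
$$|S|\asymp|\theta-\hat\theta|\asymp|t|/\sqrt n,\qquad \theta-\hat\theta=n^{-1/2}\{L_*^{-1}+O(\epsilon+|t|/\sqrt n)\}t.\tag{6.8}$$

Define
$$G(\theta,f)=\log w(\theta,P_\theta^\perp(f-y_\theta))-\log\det L(\theta,f).$$
By Lemmas 6.3 and 6.4 and by (6.7),
$$\log(\bar w/\det\partial t)=\text{const}+G(\theta,\hat\zeta)+O(\epsilon^2)(1+|t|).$$
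Expand $G$ using (6.8). The posterior density of $t$, restricted to $\Theta'$, is proportional to
$$\exp\{-|t|^2/2+n^{-1/2}\beta_0^Tt+M(\theta)-M(\hat\theta)+O(\epsilon^2)(1+|t|^2)\},\tag{6.9}$$
where $\beta_0^T=\partial_\theta G(\theta^*,\zeta)L_*^{-1}$.

We claim that, w.o.p., this law is within $\omega_n$ of $N(\mu_n,I)$ in total variation, where the nonrandom $\mu_n$ and $\omega_n$ satisfy
$$\begin{array}{lll}\mu_n=n^{-1/2}\beta_0,&\omega_n=O(\epsilon^2)&\text{in Theorem 4.2},\\[2pt] \mu_n=-\tfrac12\sqrt n\lambda L_*^{-T}b,&\omega_n=o(\sqrt n\lambda)&\text{in Theorem 4.1}.\end{array}\tag{6.10}$$
For a parallel family, Lemma 6.3(4) and (6.8) give $M(\theta)-M(\hat\theta)=O(\epsilon^2)(1+|t|^2)$. This proves the first line.

*Step 2: general families.* Under the assumptions of Theorem 4.1, $\sqrt n\epsilon^2\to0$. Moreover, $n^{-1/2}$, $\epsilon^2$ and $r_n$ are smaller than $\sqrt n\lambda$ by a power of $n$. The bound $\partial M=O(n\epsilon^2)$ shows that (6.9) has mass $O(n^{-k})$ on $|t|>\log n$, for every $k$. On the remaining set, Lemma 6.5 gives $|\theta-\theta^*|=\tilde O(n^{-1/2})$ w.o.p. By Lemma 6.3(1),
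$$(\partial_ja_\theta)(\hat f_\theta,\hat f_\theta)=(\partial_ja_{\theta^*})(\delta^*+\Delta_*,\delta^*+\Delta_*)+\tilde O\Big(\frac{\epsilon^2}{\sqrt n\lambda}\Big).\tag{6.11}$$

Split $\Delta_*=\Delta^0+\Delta^1$, where $Q(\Delta^0,\cdot)=-\lambda a(\delta^*,\cdot)$ and $Q(\Delta^1,\cdot)=\langle e,\cdot\rangle_n$. Since $H$ embeds injectively in $L_2$, the $L_2$-continuous functionals are dense in the dual of $H$. Therefore
$$\sup_h\lambda|a(\delta^*,h)|/\|h\|_\lambda=o(\sqrt\lambda),$$
and $\|\Delta^0\|_K=o(1)$.

Given the design, $\Delta^1$ is a centered Gaussian element of $H$ whose covariance has operator norm $O(1/(n\lambda))$. As $\partial_jB$ is trace class, w.o.p.
$$\big\||\partial_jB|^{1/2}\Delta^1\big\|_K=\tilde O((n\lambda)^{-1/2})=o(1).$$
Hence (6.11) equals $b_j+o(1)$, with a nonrandom bound on the $o(1)$ term. So $\partial M=-\frac12n\lambda\{b+o(1)\}^T$ on $|t|\le\log n$. With (6.8) and (6.9), this proves the second line of (6.10).

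*Step 3: the posterior probability of $c^T\theta\le c^T\theta^*$.* Put
$$\nu(\theta,f)=\frac{L^{-T}c}{|L^{-T}c|},$$
and write $\nu$ for its value at $(\theta^*,\zeta)$. Regard $c^T\theta$ as a function $\psi$ of the local coordinate $-s(\theta,\zeta)$, so that $\nabla\psi=L^{-T}c$. At $\theta^*$, let
$$N=\nabla^2\psi/|\nabla\psi|,\qquad N_\perp=(I-\nu\nu^T)N(I-\nu\nu^T).$$
Let $\hat\nu$ be the unit vector along $\Sigma_*^{1/2}L(\theta^*,\hat\zeta)^{-T}c$. Then $\hat\nu=\nu+O(\epsilon)$.

For $|t|,|t_*|\le\log n$, integration of (6.7) gives
$$t-t_*=-\sqrt n\,\Sigma_*^{-1/2}\{s(\theta,\hat\zeta)-s(\theta^*,\hat\zeta)\}+\tilde O(\epsilon^2).$$
By Taylor's theorem, $c^T(\theta-\theta^*)$ is therefore a positive multiple of
$$\hat\nu^T(t-t_*)+\frac{(t-t_*)^TN(t-t_*)}{2\sqrt n}+\tilde O(\epsilon^2).$$
Apply (6.10) and Lemma 6.6, with $Z=t-t_*$ and $Z_0=\hat\nu^T(t-\mu_n)$. W.o.p., the posterior probability in question equals
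$$\Phi\Big(\hat\nu^Tt_*-\nu^T\mu_n-\frac{\operatorname{tr}N_\perp+t_*^TN_\perp t_*}{2\sqrt n}\Big)+O(\omega_n)+\tilde O(\epsilon^2+\epsilon|\mu_n|).\tag{6.12}$$

*Step 4: coverage.* The bound covers if (6.12) is below $\alpha$, and fails if it is above $\alpha$. By Lemma 6.5, $L(\theta^*,\hat\zeta)-L_*=\tilde O(n^{-1/2})$ w.o.p. Thus
$$\hat\nu=\nu_X+n^{-1/2}\ell+\tilde O(\epsilon^2),\qquad \ell=\sqrt n\,\partial_f\nu[\Delta_*],$$
where $\nu_X=\nu+O(\epsilon)$ is a unit vector that depends only on the design. Also $\nu^T\ell=0$, because $\nu(\theta,f)$ has unit length. Up to the remainders in (6.12), the coverage event is
$$\nu_X^Tt_*+n^{-1/2}\{\ell^Tt_*-\tfrac12\operatorname{tr}N_\perp-\tfrac12t_*^TN_\perp t_*\}\le z_\alpha+\nu^T\mu_n.\tag{6.13}$$

Condition on the design. To use Lemma 6.6, we need the mean of the braces given a bounded value of $\nu_X^Tt_*$. By Lemma 6.5, we make an error $O(\epsilon\sqrt{n\lambda})$ if we compute it with $\nu_X=\nu$, $\Sigma_*=I$, and $\sqrt n\Delta_*$ replaced by white noise. This error contributes $O(\epsilon^2)$ to (6.13).

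In that computation the braces involve $t_*$ only through $(I-\nu\nu^T)t_*$, which is centered and independent of $\nu^Tt_*$. Their conditional mean is therefore the constant $-\mathcal C$, where
$$\mathcal C=\operatorname{tr}N_\perp+\sum_k\partial_f\nu_k[u_k].$$
By Lemmas 6.5 and 6.6, the conditional probability of (6.13) is
$$\Phi(z_\alpha+\nu^T\mu_n+n^{-1/2}\mathcal C+\nu^T\xi_n)+O(\epsilon|\xi_n|)+\tilde O(r_n).$$
Expand $\Phi$ and average over the design. The term linear in $\xi_n$ has mean zero, and designs violating (6.3) contribute negligibly. We obtain
$$p_n=\alpha+\phi(z_\alpha)(\nu^T\mu_n+n^{-1/2}\mathcal C)+O(\omega_n+|\mu_n|^2)+\tilde O(r_n+\epsilon|\mu_n|).\tag{6.14}$$
With the second line of (6.10), this proves Theorem 4.1.

*Step 5: the coefficient in Theorem 4.2.* Implicit differentiation of $s(\vartheta(f),f)=0$ gives $d\vartheta[h]=L^{-1}\langle h,u\rangle$. Hence $v=\sum_k\nu_ku_k$, evaluated at $(\vartheta(f),f)$.

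The number $\operatorname{tr}N_\perp$ is the divergence of $\nabla\psi/|\nabla\psi|$, so it equals $\sum_{j,k}(L^{-1})_{jk}\partial_j\nu_k$. Therefore $\mathcal C=\sum_k\partial_{u_k}\{\nu_k(\vartheta(f),f)\}$, and
$$\operatorname{div}v=\mathcal C+\sum_k\nu_k\operatorname{div}u_k,\qquad \operatorname{div}u_k=\sum_{j,l}(L^{-1})_{jl}\langle\partial_ju_k,u_l\rangle.\tag{6.15}$$

By orthonormality, $\partial_fL_{lj}[u_k]=-\langle u_k,\partial_ju_l\rangle=\langle\partial_ju_k,u_l\rangle$. Since $P^\perp u_k=0$, it follows that $\partial_fG[u_k]=-\operatorname{div}u_k$. As $G(\vartheta(f),f)=\log(w/J)$, the chain rule gives
$$\partial_v\log(w/J)=\beta_0^T\nu-\sum_k\nu_k\operatorname{div}u_k.$$
Adding (6.15), we find $\beta_0^T\nu+\mathcal C=\operatorname{div}v+\partial_v\log(w/J)$. Theorem 4.2 now follows from (6.14) and the first line of (6.10). The only remainder larger than $\tilde O(\rho_n^2)$ came from Lemma 6.5, so the last assertion of the theorem follows too. ∎

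### 6.4. Proofs of Theorem 4.3 and Corollary 4.4

We first check the factor $\mathbb I$. Let $\zeta$ be regular. For $f$ near $\zeta$ in $L_2$, the function $\|f-y_\theta\|^2$ is strictly convex on a fixed ball around $\theta^*$ and attains its global minimum there. If $f=y_\theta+\delta$ with $\delta\perp\mathcal G_\theta$, then $\theta$ is a stationary point of this function. Hence $\mathbb I=1$ near $(\theta^*,\delta^*)$.

Near any other stationary point, the strict inequality $\|\delta\|>\|y_\theta+\delta-y_{\theta^*}\|$ holds, so $\mathbb I=0$.

If $q=1$, then $\nu=\pm1$ and $\langle u',u\rangle=0$. By (6.15), $\operatorname{div}v=0$. The weight (4.2) equals $J$ near $(\theta^*,\delta^*)$, and Theorem 4.2 proves part 1.

For part 2, we solve $\partial_v\log(w/J)=-\operatorname{div}v$ along the flow of $v$. In the coordinates $(\theta,\delta)$, this flow has
$$\dot\theta=X(\theta,\delta):=\Gamma c/\sqrt{c^T\Gamma c}.$$
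The function $\delta$ moves by parallel transport, since $\dot\delta=v-g^T\dot\theta\in\mathcal G_\theta$.

Take a convex neighborhood $\Theta^+$ of $\Theta$ on which $V$ is uniformly positive definite for $\|\delta\|\le r_0$. Formula (6.15) expresses $\operatorname{div}v$ as a bounded smooth function $F(\theta,\delta)$ on this tube. Let $\kappa$ be a smooth cutoff with values in $[0,1]$, supported in $\Theta^+$ and equal to one near $\Theta$. Put $\varrho(\theta)=\theta_0+\kappa(\theta)(\theta-\theta_0)$.

Extend the flow to all $\theta\in\mathbb R^q$ by setting $\dot\theta=X(\varrho(\theta),\delta)$ and transporting $\delta$ along $\varrho(\theta)$. The extended flow $(\theta_s,\delta_s)$ preserves $\|\delta\|$ and exists for all time. Since $c^T\dot\theta\ge1/C$, it leaves the support of $\kappa$ for good within a bounded time. Hence the integral in
$$w(\theta,\delta)=J(\theta,\delta)\,\mathbb I(\theta,\delta)\,1_{\{\|\delta\|<r_0\}}\exp\int_0^\infty\kappa(\theta_s)F(\varrho(\theta_s),\delta_s)\,ds$$
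is bounded and smooth. Its derivative along the flow is $-F$ over $\Theta$. Theorem 4.2 now proves part 2.

In Corollary 4.4, statement 1 implies statement 2 by Theorem 4.3, since $m>d$. Statement 2 implies statement 3 because $n\lambda\to\infty$.

Assume statement 3. The model is an injective immersion of a compact set. So for interior $\theta$ and small $\delta\in H_\theta$, the function $y_\theta+\delta$ is regular with $\theta^*=\theta$. Applying Theorem 4.1 with $c$ ranging over a basis gives $b(\theta,\delta)=0$. Homogeneity in $\delta$ and continuity in $\theta$ give $b\equiv0$. The final assertion is Theorem 3.3. ∎

### 6.5. Proof of Remark 4.5

Take $H=H^m(\Omega)$, $y_\theta\equiv\theta$, $\zeta\equiv\theta^*$, $c=1$, $w=1$, and the projected kernel. This kernel does not depend on $\theta$. Its eigenvalues $\sigma_j$ have the usual Sobolev order $j^{-2m/d}$.

Apart from an exponentially small truncation error, the posterior law of $t$ is $N(0,1)$. Given the design, $t_*$ is centered normal with variance $1-\lambda a(\chi,\chi)/\Sigma_*$. By (6.6),
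$$\lambda a(\chi,\chi)/\Sigma_*=\lambda a(\mathcal E1,\mathcal E1)+O(\epsilon^3).$$
The coefficient of $\mathcal E1$ on the $j$th normalized eigenfunction is centered, with variance $n^{-1}(1+\lambda/\sigma_j)^{-2}$. Consequently
$$p_n-\alpha=\frac{z_\alpha\phi(z_\alpha)}{2n}\sum_j\frac{\lambda\sigma_j}{(\sigma_j+\lambda)^2}+O(\epsilon^3).$$
For $\alpha\ne1/2$, this has exact order $\rho_n^2$, which is $n^{-1+d/(2m)}$ when $\lambda\asymp1/n$. ∎

## References

[1] G. Cheng and M. R. Kosorok, *General frequentist properties of the posterior profile distribution*, Ann. Statist., 36 (2008), pp. 1819–1853.

[2] D. R. Cox and N. Reid, *Parameter orthogonality and approximate conditional inference*, J. R. Stat. Soc. Ser. B, 49 (1987), pp. 1–39.

[3] M. Dajczer and R. Tojeiro, *Submanifold Theory: Beyond an Introduction*, Springer, 2019.

[4] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

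[5] M. Kennedy and A. O'Hagan, *Bayesian calibration of computer models*, J. R. Stat. Soc. Ser. B, 63 (2001), pp. 425–464.

[6] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statist. Probab. Lett., 127 (2017), pp. 111–119.

[7] H. W. Peers, *On confidence points and Bayesian probability points in the case of several parameters*, J. R. Stat. Soc. Ser. B, 27 (1965), pp. 9–16.

[8] M. Plumlee, *Bayesian calibration of inexact computer models*, J. Amer. Statist. Assoc., 112 (2017), pp. 1274–1285.

[9] C. Stein, *On the coverage probability of confidence sets based on a prior distribution*, Banach Center Publ., 16 (1985), pp. 485–514.

[10] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

[11] R. Tuo, *Adjustments to computer models via projected kernel calibration*, arXiv:1705.03422, 2017.

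[12] R. Tuo and C. F. J. Wu, *Efficient calibration for imperfect computer models*, Ann. Statist., 43 (2015), pp. 2331–2352.

[13] Y. Wang, *Penalized projected kernel calibration for computer models*, arXiv:2103.00807, 2021.

[14] B. L. Welch and H. W. Peers, *On formulae for confidence points based on integrals of weighted likelihoods*, J. R. Stat. Soc. Ser. B, 25 (1963), pp. 318–329.

[15] H. Weyl, *On the volume of tubes*, Amer. J. Math., 61 (1939), pp. 461–472.

[16] F. Xie and Y. Xu, *Bayesian projected calibration of computer models*, arXiv:1803.01231, 2018.

[17] Y. Yang, G. Cheng, and D. B. Dunson, *Semiparametric Bernstein–von Mises theorem: second order studies*, arXiv:1503.04493, 2015.
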